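# THE MEMORY NEEDED FOR A DISTRIBUTION FREE EXPONENTIAL BOUND ON THE $L_1$ ERROR OF ONE-PASS REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $|Y|\le K$, and that an estimate $m_n$ of $m(x)=\mathbb E(Y\mid X=x)$ reads an i.i.d. sample once, retaining one of $s_n$ states after $n$ observations, with $s_n$ nondecreasing. We prove that the bound
$$\mathbb P\Big(\int|m_n-m|\,d\mu>\varepsilon\Big)\le \exp(-c(\varepsilon/K)^2n),\qquad n\ge n_0,$$
can be achieved for all distributions with a universal $c>0$ if and only if $\log s_n/\log n\to\infty$. If the exponent may depend on the distribution, then $s_n/n\to\infty$ is enough, while $s_n=o(n)$ is not. For uniform $X$, regression functions constant on $k$ given cells of equal size, and $n^r\ll s_n\ll n^{r+1}$ with $r$ an integer, the best constant for small $\varepsilon$ is exactly $\min(r,k)/(2k)$ for the $L_2$ error. For the $L_1$ error it is within a factor $\pi/2$ of this value.

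## INTRODUCTION

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with values in $\mathbb R^d\times[-K,K]$, where $d$ and $K$ are known. Write $P$ for the law of the pair, $\mu$ for the law of $X$, $m$ for the regression function, and $\|\cdot\|_q$ for the norm of $L_q(\mu)$. The *exponents* of a sequence of estimates $m_n$ are
$$e_q(\varepsilon,P)=\liminf_{n\to\infty}-\frac1n\log\mathbb P(\|m_n-m\|_q>\varepsilon),\qquad q=1,2. \tag{1}$$

The partitioning estimate averages the responses over each cell of a nonrandom partition $\mathcal P_n$, and uses the overall mean on empty cells. Assume that, for every ball, $o(n)$ cells meet the ball and their largest diameter tends to zero. Devroye and Györfi (1985) proved that then
$$e_1(\varepsilon,P)\ge c_0(\varepsilon/K)^2\quad\text{for all }P\text{ and all }\varepsilon>0, \tag{2}$$
with $c_0=1/400$. They also drew attention to the low computational cost of the estimate.

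With $k$ cells and suitably rounded responses, the estimate can be computed in one pass with $O(k\log n)$ bits, and $k$ may grow as slowly as we please. We ask whether any method can achieve (2) with less. The size of the answer is no obstacle, since $k$ cell values can be recorded to a fixed accuracy with $O(k)$ bits.

Let $s_1\le s_2\le\cdots$ be positive integers. An *estimate with $s_n$ states* has the form
$$S_0=1,\qquad S_n=F_n(S_{n-1},X_n,Y_n,U_n)\in\{1,\dots,s_n\},\qquad m_n(x)=G_n(S_n,x). \tag{3}$$
Here $F_n$ and $G_n$ are arbitrary measurable maps, and the $U_n$ are independent uniform variables, independent of the data. Such an estimate stores $\log_2s_n$ bits. It pays nothing for knowing the time, for computation, or for randomization.

This model goes back to Cover (1969), who showed that a bounded number of states can test two simple hypotheses consistently. Tay, Tsitsiklis and Win (2008) showed that the error probability of such tests decays subexponentially. Berg, Ordentlich and Shayevitz (2024) survey the subject. For nonparametric regression, Quan and Lin (2022) determined the memory needed for minimax rates over smoothness classes.

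The closest lower bounds known to us are of order $k\log n$ bits, but they concern an accuracy that shrinks with $n$ or $k$. Braverman, Garg and Woodruff (2020) treat the majorities of $k$ sequences of fair coin tosses. Wang (2025) treats deterministic approximation of $k$ letter counts, on every input, with error of order $n/k$. In (2) the accuracy is fixed, the data are random, and each distribution may take as long as it needs before the bound sets in.

## MAIN RESULTS

Divide $[0,1]^d$ along the first coordinate into $k$ equal slabs $A_1,\dots,A_k$. Let $\mathcal C_k$ be the class of laws for which $X$ is uniform on $[0,1]^d$, $|Y|\le K$, and $m$ is constant on each slab.

**Theorem 1.** *The following are equivalent.*

(i) $\log s_n/\log n\to\infty$.

(ii) *For some $c>0$, an estimate with $s_n$ states satisfies $e_1(\varepsilon,P)\ge c(\varepsilon/K)^2$ for all $P$ and all $\varepsilon>0$.*

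(iii) *For some $\varepsilon\in(0,K)$, an estimate with $s_n$ states satisfies $\inf_Pe_1(\varepsilon,P)>0$.*

*Moreover, suppose that $r\ge0$ is an integer and*
$$\liminf_{n\to\infty}s_n/n^{r+1}=0. \tag{4}$$
*Then every estimate with $s_n$ states satisfies*
$$\inf_{P\in\mathcal C_k}e_1(\varepsilon,P)\le C\,\frac rk\qquad(0<\varepsilon<K,\ k\ge1), \tag{5}$$
*where $C$ depends only on $\varepsilon/K$.*

The estimate that we use for (ii) is a partitioning estimate. Thus partitioning gives a distribution free exponent under every memory budget that allows one at all. Exponential convergence by itself takes much less memory.

**Theorem 2.** *If $s_n/n\to\infty$, there is an estimate with $s_n$ states such that $e_1(\varepsilon,P)>0$ for all $P$ and all $\varepsilon>0$. If $\liminf s_n/n=0$, then for every estimate with $s_n$ states and every $\varepsilon\in(0,K)$ there is a $P\in\mathcal C_1$ with $e_1(\varepsilon,P)=0$.*

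Between these two thresholds the trade-off can be computed. Let $c_q(k)$ be the supremum of those $c\ge0$ for which there are an estimate with $s_n$ states and an $\varepsilon_0>0$ such that
$$e_q(\varepsilon,P)\ge c(\varepsilon/K)^2\quad\text{for all }P\in\mathcal C_k,\ 0<\varepsilon\le\varepsilon_0. \tag{6}$$

**Theorem 3.** *Let $r\ge0$ be an integer with $s_n/n^r\to\infty$ and $s_n/n^{r+1}\to0$. Then*
$$c_2(k)=\frac{\min(r,k)}{2k},\qquad c_2(k)\le c_1(k)\le\frac\pi2\,c_2(k).$$

So $c_2(k)$ is a step function of the memory. For example, $1.99\log_2n$ bits give the same constant as $1.01\log_2n$ bits, while $2.01\log_2n$ bits double it if $k\ge2$. We do not determine $c_1(k)$ exactly.

**Remark 1.** Theorem 1 has a counterpart in discrimination. Let $Y=\pm1$, let $L_n$ be the conditional error probability of a rule of the form (3), and let $L^*$ be the Bayes error. Under (i), the sign of the estimate in (ii) satisfies
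$$\mathbb P(L_n-L^*>\varepsilon)\le\exp(-c\varepsilon^2n),\qquad n\ge n_0(\varepsilon,P),$$
with a universal $c$, because $L_n-L^*\le\|m_n-m\|_1$. If (i) fails, no rule has a positive distribution free exponent at any $\varepsilon<1/2$. This is proved together with Theorem 1.

**Remark 2.** The usual reduction to finitely many well separated hypotheses cannot give (5). Take any finite set of laws with a common $\mu$ whose regression functions are more than $2\varepsilon$ apart in $L_1(\mu)$. Use (2) to guess the law on successive blocks of a large fixed length, and find the majority of the guesses with one candidate and one counter (Misra and Gries, 1982). This takes $O(n)$ states and gives an exponent of order at least $(\varepsilon/K)^2$, however many hypotheses there are.

**Remark 3.** Lemmas 1–4 below apply to general models on a finite alphabet. Consider a smooth $k$-parameter family with positive probabilities, near a point at which the Fisher information is the identity matrix. The converse part of the proof of Theorem 3 shows that, under (4), an exponent $c\varepsilon^2$ for the Euclidean error, valid throughout a neighbourhood for all $\varepsilon\le\varepsilon_0$, requires $c\le\min(r,k)/(2k)$. The classical bound without a memory restriction is $1/2$ (Bahadur, 1960).

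## PROOFS

We take $K=1$. For the lower bounds we attach a number $h(p)$ to every prior $p$. We show that a shortage of states forces $h$ to obey a maximum principle on $(r+1)$-dimensional discs of priors. This reduces the problem to priors of dimension at most $r$.

Fix an integer $r\ge0$ and a cube $\Theta=[-a,a]^k$. Let $P_\theta$, $\theta\in\Theta$, be laws on a finite alphabet $\mathcal Z$, with $P_\theta(z)$ positive and continuous in $\theta$. Put $b=\max_{\theta,z}\log(1/P_\theta(z))$. Assume that the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_{\theta'}\|P_\theta)\le\frac\kappa2|\theta'-\theta|^2, \tag{7}$$
where $|\cdot|$ is the Euclidean norm.

A *program* $\Gamma$ of length $n\ge1$ consists of disjoint finite sets of nodes $V_0,\dots,V_n$, with $|V_0|=1$, and surjective transition maps $V_{t-1}\times\mathcal Z\to V_t$. Its size is $|\Gamma|=\sum_t|V_t|$. Feed it independent letters with law $P_\theta$, and for $\omega\in V_t$ put
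$$v_\omega(\theta)=-\log\mathbb P_\theta(\text{the program visits }\omega)\in[0,bt].$$
Suppose that $\omega'\in V_{t'}$ is reachable from $\omega\in V_t$. Let $v_{\omega'|\omega}$ be the corresponding quantity for the program started at $\omega$. Then
$$v_{\omega'}-v_\omega\le v_{\omega'|\omega}\le b(t'-t). \tag{8}$$

For a probability measure $p$ on $\Theta$, with mean $\bar\theta(p)$, define
$$H(\Gamma,p)=\frac1n\min_{\omega\in V_n}\int v_\omega\,dp,\qquad h_\rho(p)=\sup_{|\Gamma|\le\rho n^{r+2}}H(\Gamma,p),\qquad h(p)=\lim_{\rho\downarrow0}h_\rho(p).$$
The supremum runs over programs of all lengths $n$. It includes the programs with one node per layer and large $n$, so $0\le h\le h_\rho\le b$. Since $|\Gamma|>n$, every program in the supremum has $n\ge\rho^{-1/(r+1)}$.

**Lemma 1.** *The function $h$ is weakly continuous, $h_\rho\to h$ uniformly, and*
$$h(p)\le\frac\kappa2\int|\theta-\bar\theta(p)|^2\,p(d\theta). \tag{9}$$

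**Proof.** For every terminal node,
$$|v_\omega(\theta)-v_\omega(\theta')|\le n\max_z|\log P_\theta(z)-\log P_{\theta'}(z)|.$$
Thus the functions $v_\omega/n$, over all programs, are uniformly bounded and equicontinuous. It follows that the functions $H(\Gamma,\cdot)$ are equicontinuous on the compact space of probability measures on $\Theta$. Hence $h_\rho$ and $h$ are continuous, and Dini's theorem gives uniform convergence.

Let $Q_\theta$ be the law of the terminal node, and write $\bar\theta=\bar\theta(p)$. The entropy of $Q_{\bar\theta}$ is at most $\log|\Gamma|$. By the data processing inequality and (7),
$$\sum_{\omega\in V_n}Q_{\bar\theta}(\omega)v_\omega(\theta)\le \mathrm{KL}(Q_{\bar\theta}\|Q_\theta)+\log|\Gamma|\le\frac{n\kappa}2|\theta-\bar\theta|^2+\log|\Gamma|.$$
Integrate with respect to $p$ and divide by $n$. For $\rho\le1$ the last term contributes at most $(r+2)(\log n)/n$, which vanishes as $\rho\to0$. ∎

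The next lemma is the main step. The count of ladder times in its proof is the argument of Pliss (1972).

**Lemma 2.** *Let $\varphi:\Theta\to\mathbb R^{r+1}$ be continuous, with $|\varphi|\le1/2$ and $\int\varphi\,dp=0$. For $|g|\le2$ let $p_g$ be the probability measure $(1+\langle g,\varphi\rangle)p$. Then, for every $u\in\mathbb R^{r+1}$,*
$$h(p)\le\max_{|g|=1}\{h(p_g)+\langle u,g\rangle\}.$$

**Proof.** Put $B=b+2|u|+4$ and fix $\eta\in(0,1)$. For small $\rho\in(0,1)$, choose a program of length $n$ with
$$|\Gamma|\le\rho n^{r+2},\qquad H(\Gamma,p)\ge h(p)-\eta.$$
We shall find a small subprogram that does nearly as well for some $p_g$ with $|g|=1$.

For $\omega\in V_t$ set
$$\zeta(\omega)=\int v_\omega\,dp-th(p),\qquad \xi(\omega)=\int v_\omega\varphi\,dp+tu.$$
If $\omega'\in V_{t'}$ is reachable from $\omega$, write $\Delta\zeta$, $\Delta\xi$, $\Delta t$ for the increments from $\omega$ to $\omega'$. Since $p_g$ is a probability measure, (8) gives
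$$\Delta\zeta+\langle g,\Delta\xi\rangle\le\int v_{\omega'|\omega}\,dp_g+(\langle u,g\rangle-h(p))\Delta t,\qquad |g|\le2. \tag{10}$$
Maximizing over $g$ and using (8) again,
$$\Delta\zeta+2|\Delta\xi|\le(B-4)\Delta t. \tag{11}$$

*Ladder times.* For $w\in\mathbb R^{r+1}$ with $|w|\le\eta n$, put
$$\Phi_w(t)=\min_{\omega\in V_t}\{\zeta(\omega)+|\xi(\omega)-w|\}+4\eta t.$$
Then $\Phi_w(0)\le\eta n$ and $\Phi_w(n)\ge3\eta n$. Applying (11) to a minimizing node and one of its successors gives $\Phi_w(t+1)-\Phi_w(t)\le B$.

Call $t<n$ a ladder time for $w$ if $\Phi_w(t')\ge\Phi_w(t)$ for all $t'\in\{t,\dots,n\}$. The nondecreasing function $t\mapsto\min_{t'\ge t}\Phi_w(t')$ rises by at least $2\eta n$ in total. It rises from $t$ to $t+1$ only if $t$ is a ladder time, and then by at most $B$. So there are at least $2\eta n/B$ ladder times, and at least $\eta n/B$ of them satisfy
$$n-t\ge\eta n/B. \tag{12}$$

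Give $\mathbb Z\times\mathbb R^{r+1}$ the product of counting measure and Lebesgue measure. Let $E$ be the set of pairs $(t,w)$ such that $|w|\le\eta n$ and $t$ is a ladder time for $w$ satisfying (12). Its measure is at least $c'n^{r+2}$, where $c'>0$ depends only on $\eta$, $B$ and $r$.

*A point with few nodes around it.* Place each node $\omega\in V_t$ at the point $(t,\xi(\omega))$, and count nodes with multiplicity. Consider the boxes
$$Q(t,w,R)=\{(t',w'):|t'-t|\le R,\ |w'-w|\le R\}.$$
Call $(t,w)$ crowded if, for some $R\ge1$, the box $Q(t,w,R)$ contains more than $\sqrt\rho\,R^{r+2}$ nodes.

The boxes with this property are balls of bounded radius in a metric space. By the Vitali covering lemma, they have a disjoint subfamily, with radii $R_i$, whose fivefold enlargements cover all crowded points. The crowded points therefore have outer measure at most
$$C_r\sum_iR_i^{r+2}\le C_r|\Gamma|/\sqrt\rho\le C_r\sqrt\rho\,n^{r+2},$$
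where $C_r$ depends only on $r$. For small $\rho$ we can thus fix a point $(t,w)\in E$ that is not crowded.

Let $\omega\in V_t$ attain the minimum in $\Phi_w(t)$, and put $D=|\xi(\omega)-w|$. The box of radius $\max(D,1)$ about $(t,w)$ contains $\omega$, so $1\le\sqrt\rho\,\max(D,1)^{r+2}$. Also $|\xi(\omega)|\le(b/2+|u|)n$. Hence
$$\rho^{-1/(2r+4)}\le D\le Bn.$$

*The subprogram.* Put $\ell=\lfloor\eta D/B^2\rfloor$. By (12), $t+\ell\le n$, and for small $\rho$ we have $\ell\ge\eta D/(2B^2)\ge1$. Let $\Gamma'$ be the program of length $\ell$ formed by the nodes reachable from $\omega$ up to time $t+\ell$.

Since $t$ is a ladder time, every node $\omega'$ of $\Gamma'$ satisfies
$$\Delta\zeta+|\xi(\omega')-w|-D\ge-4\eta\,\Delta t. \tag{13}$$
In particular $\Delta\zeta+|\Delta\xi|\ge-4\Delta t$. Subtracting this from (11) gives $|\Delta\xi|\le B\Delta t\le B\ell\le D$. So all nodes of $\Gamma'$ lie in $Q(t,w,2D)$, and
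$$|\Gamma'|\le\sqrt\rho\,(2D)^{r+2}\le\rho'\ell^{r+2},\qquad\text{where }\rho'=\sqrt\rho\,(4B^2/\eta)^{r+2}. \tag{14}$$

Let $g=(\xi(\omega)-w)/D$, a unit vector. By the concavity of the square root,
$$|\xi(\omega')-w|\le D+\langle g,\Delta\xi\rangle+\frac{|\Delta\xi|^2}{2D}\le D+\langle g,\Delta\xi\rangle+\eta\ell.$$
For each terminal node of $\Gamma'$, (13) now gives $\Delta\zeta+\langle g,\Delta\xi\rangle\ge-5\eta\ell$. By (10) and (14),
$$h(p)-5\eta\le H(\Gamma',p_g)+\langle u,g\rangle\le\max_{|g'|=1}\{h_{\rho'}(p_{g'})+\langle u,g'\rangle\}.$$
Let $\rho\to0$, using the uniform convergence in Lemma 1, and then let $\eta\to0$. ∎

The following argument is a form of the localization method of Lovász and Simonovits (1993), in the extremal version of Fradelizi and Guédon (2004). Reweighting by affine functions is used by Eldan (2013), and reduction of a Gaussian measure to pieces of low dimension by Gromov (2003).

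Call a probability measure log-concave if it is a point mass or has a log-concave density on the affine hull of its support. We use two known facts.

- Weak limits of log-concave probability measures are log-concave (Borell, 1974).
- If a density on an affine subspace is $\exp(-|\theta|^2/(2\sigma^2))$ times a log-concave function, then its variance in each direction is at most $\sigma^2$ (Brascamp and Lieb, 1976).

**Lemma 3.** *Let $\gamma$ be the normal law $N(0,\sigma^2I_k)$ conditioned on $\Theta$. Then*
$$h(\gamma)\le\tfrac12\kappa\sigma^2\min(r,k).$$

**Proof.** Let $\mathcal L$ be the set of probability measures proportional to $\exp(-|\theta|^2/(2\sigma^2))\lambda(d\theta)$, where $\lambda$ is a log-concave probability measure on $\Theta$. This set is weakly compact and contains $\gamma$. For $\delta>0$, let $p$ maximize $h(p)+\delta|\bar\theta(p)|^2$ over $\mathcal L$.

Suppose that the affine hull of the support of $p$ has dimension at least $r+1$. Choose orthonormal vectors $o_1,\dots,o_{r+1}$ parallel to it, and put
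$$\varphi_i(\theta)=\tau\langle o_i,\theta-\bar\theta(p)\rangle,$$
with $\tau>0$ so small that $|\varphi|\le1/2$ on $\Theta$. A positive affine function is log-concave, so $p_g\in\mathcal L$ for $|g|=1$.

We have $\bar\theta(p_g)=\bar\theta(p)+Tg$ for a linear map $T$. This map is injective, since for $o=\sum_ig_io_i\ne0$,
$$\langle o,Tg\rangle=\tau\operatorname{Var}_p\langle o,\theta\rangle>0.$$
The maximality of $p$ gives
$$h(p_g)+2\delta\langle\bar\theta(p),Tg\rangle\le h(p)-\delta|Tg|^2<h(p)\qquad\text{for all }|g|=1.$$
This contradicts Lemma 2 with $u=2\delta T^{\top}\bar\theta(p)$.

The support of $p$ therefore has dimension at most $\min(r,k)$. By (9) and the Brascamp–Lieb inequality,
$$h(\gamma)\le h(p)+\delta ka^2\le\tfrac12\kappa\sigma^2\min(r,k)+\delta ka^2.$$
Let $\delta\to0$. ∎

**Lemma 4.** *Assume (4). Let a randomized procedure with $s_n$ states, as in (3), read independent letters with law $P_\theta$, and let $f_n\in\mathcal F$ be a decision determined by its state at time $n$. Let $W\ge0$ be a bounded function on $\Theta\times\mathcal F$, measurable in $\theta$. If*
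$$\frac1n\log\mathbb E_\theta\exp(nW(\theta,f_n))\to0\quad\text{for every }\theta, \tag{15}$$
*then*
$$\inf_{f\in\mathcal F}\int W(\theta,f)\,\gamma(d\theta)\le\tfrac12\kappa\sigma^2\min(r,k). \tag{16}$$

**Proof.** Put $\rho_n=(1+ns_n)/n^{r+2}$. Condition on $U=(U_1,\dots,U_n)$ and discard unreachable states. The first $n$ steps then form a program of size at most $\rho_nn^{r+2}$. It has a terminal node $\omega$ with $\int v_\omega\,d\gamma\le nh_{\rho_n}(\gamma)$. If $f$ is the decision at this node, then
$$\log\mathbb E_\theta\big(e^{nW(\theta,f_n)}\mid U\big)\ge nW(\theta,f)-v_\omega(\theta).$$
Integrate over $\theta$ and $U$. By Jensen's inequality,
$$\int\frac1n\log\mathbb E_\theta e^{nW(\theta,f_n)}\,\gamma(d\theta)\ge\inf_{f\in\mathcal F}\int W(\theta,f)\,\gamma(d\theta)-h_{\rho_n}(\gamma).$$
The left side tends to zero by bounded convergence. By (4), $\rho_n\to0$ along a subsequence, and Lemma 3 gives (16). ∎

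We apply Lemma 4 to the following subfamily of $\mathcal C_k$. Let $\psi:[-a,a]\to[-\beta,\beta]$ be odd and $L$-Lipschitz, with $\beta<1$. Let $X$ be uniform, and let $Y=\pm1$ have regression function $m_\theta=\psi(\theta_j)$ on $A_j$.

The letter is $(J,Y)$, where $J$ is the index of the slab containing $X$. The position of $X$ within its slab is independent of the letter, and its law does not depend on $\theta$. It can therefore be treated as part of the randomization.

The divergence between the laws on $\{-1,1\}$ with means $x$ and $y$ vanishes, together with its first derivative in $x$, at $x=y$. Its second derivative in $x$ is $1/(1-x^2)$. So (7) holds with
$$\kappa=\frac{L^2}{k(1-\beta^2)}. \tag{17}$$
Under $\gamma$, the variables $\psi(\theta_j)$ are symmetric and identically distributed. Hence, for every measurable function $f$,
$$\int\|f-m_\theta\|_q^q\,\gamma(d\theta)\ge\int|\psi(\theta_1)|^q\,\gamma(d\theta),\qquad q=1,2. \tag{18}$$
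Truncating an estimate to $[-\beta,\beta]$ adds no states and does not increase its error in this family. In the lower bounds we may therefore take $\mathcal F$ to be the set of measurable functions with values in $[-\beta,\beta]$.

In the constructions below, the estimate stays in one state and reports zero until the stated memory bounds hold. This does not affect the exponents. We write $\mathcal Q_l$ for the finite partition consisting of the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$ and the complement of their union.

**Proof of Theorem 1.** We first prove (5). Take $a=\sigma=1$ and $\beta\in(\varepsilon,1)$, and let $\psi(t)$ be $Lt$ truncated to $[-\beta,\beta]$. Choose $L$ so large that
$$\alpha:=\int|\psi(\theta_1)|\,d\gamma>\varepsilon.$$
These choices depend only on $\varepsilon$.

Suppose that $e_1(\varepsilon,P)\ge c$ throughout $\mathcal C_k$, with $0\le c<\infty$. Put $W(\theta,f)=c\,I_{[\|f-m_\theta\|_1>\varepsilon]}$. Then (15) holds, because
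$$1\le\mathbb E_\theta e^{nW(\theta,m_n)}\le1+e^{nc}\,\mathbb P_\theta(\|m_n-m_\theta\|_1>\varepsilon).$$
Since $\|f-m_\theta\|_1\le2$, (18) shows that $\gamma\{\theta:\|f-m_\theta\|_1>\varepsilon\}\ge(\alpha-\varepsilon)/2$ for each $f\in\mathcal F$. By (16) and (17),
$$c\le\frac{L^2}{(\alpha-\varepsilon)(1-\beta^2)}\cdot\frac rk.$$
This is (5).

If (i) fails, then (4) holds for some $r$. Letting $k\to\infty$ in (5) shows that (iii) fails. Thus (iii) implies (i).

For Remark 1, choose $\beta$ and $L$ so that $\alpha>2\varepsilon$, and let $\mathcal F$ consist of the rules with values $\pm1$. The excess error of a rule $f$ is $\int|m_\theta|I_{[fm_\theta<0]}\,d\mu$. It is at most one and has $\gamma$-mean $\alpha/2$, so it exceeds $\varepsilon$ with $\gamma$-probability at least $\alpha/2-\varepsilon$. The same argument applies.

Clearly (ii) implies (iii). It remains to derive (ii) from (i). Call the times $2^j<n\le2^{j+1}$ epoch $j$. In this epoch use the partition $\mathcal Q_{l_j}$, with $k_j$ cells, and round the responses to the nearest multiple of $2^{-j}$. For each cell, keep the number of observations and the sum of the rounded responses. This pair takes at most $2^{3j+3}$ values. Keep also the totals of epoch $j-1$, and report the partitioning estimate formed from them.

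By (i), we can let $l_j$ increase to infinity so slowly that, for large $j$,
$$k_j\le j,\qquad 2^{(6j+6)k_j}\le s_{2^j}.$$
The estimate then has at most $s_n$ states. At time $n$ it is based on at least $n/4$ observations, and rounding changes it by $o(1)$ uniformly. The partitions satisfy the conditions for (2). Hence (ii) holds with $c=c_0/4$. ∎

**Proof of Theorem 2.** Suppose first that $\liminf s_n/n=0$. Use the family from the proof of (5), with $k=1$ and $r=0$. Let $c(\theta)$ be the smaller of $1$ and the exponent $e_1(\varepsilon,\cdot)$ at $\theta$. This is a measurable function, and
$$W(\theta,f)=c(\theta)I_{[\|f-m_\theta\|_1>\varepsilon]}$$
satisfies (15).

No $f$ is within $\varepsilon$ both of a constant greater than $\varepsilon$ and of a constant less than $-\varepsilon$. So (16) gives
$$\min\Big\{\int_{\psi>\varepsilon}c(\theta)\,d\gamma,\ \int_{\psi<-\varepsilon}c(\theta)\,d\gamma\Big\}=0.$$
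Both sets have positive measure, and therefore $c(\theta)=0$ for some $\theta$.

Now suppose that $s_n/n\to\infty$. List as $f_1,f_2,\dots$ the functions with rational values in $[-1,1]$ that are constant on the cells of some $\mathcal Q_l$. For every $P$, the regression function is in the $L_2(\mu)$ closure of this list.

We use the same epochs, and integers $N_j\le j$ increasing slowly to infinity. Epoch $j$ begins with the candidate $f=f_{N_j}$ and runs stages $i=N_j,N_j-1,\dots,1$, in this order. Stage $i$ uses $2^{j-i}$ new observations. It adds up the differences
$$(Y_t-f(X_t))^2-(Y_t-f_i(X_t))^2\in[-4,4],$$
each rounded to the nearest multiple of $1/N_j$. If the sum is positive, $f$ is replaced by $f_i$. The final candidate is reported throughout the next epoch.

Only two indices and one sum are stored. This takes at most $N_j^2(8N_j2^j+1)$ states, which is at most $s_{2^j}$ for large $j$ if $N_j$ grows slowly enough.

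Write $R(f)=\|f-m\|_2^2$. Given $P$ and $\varepsilon$, choose $i_0$ with $R(f_{i_0})\le\varepsilon^2/2$, and put $\delta=\varepsilon^2/(2i_0)$. Let $j$ be so large that $N_j\ge\max(i_0,1/\delta)$. Given the past, the unrounded differences at stage $i$ have mean $R(f)-R(f_i)$, and rounding changes them by at most $\delta/2$. By Hoeffding's inequality, the candidate leaving stage $i$ has
$$R\le\min\{R(f),R(f_i)\}+\delta$$
except with probability at most $\exp(-2^{j-i}\delta^2/128)$.

Apply this to the last $i_0$ stages. The final candidate has $R\le R(f_{i_0})+i_0\delta\le\varepsilon^2$, except with probability at most $i_0\exp(-2^{j-i_0}\delta^2/128)$. It is reported at times $n\le2^{j+2}$. Hence $e_1(\varepsilon,P)\ge e_2(\varepsilon,P)>0$. ∎

**Proof of Theorem 3.** Suppose that (6) holds. Take $a<\min(1,\varepsilon_0/2)$ and $\psi(t)=t$, so that $\beta=a$ and $L=1$. After truncation the error is at most $2a\le\varepsilon_0$. Put $W(\theta,f)=c\|f-m_\theta\|_q^2$.

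For a positive integer $N$ and $\delta=2a/N$,
$$\mathbb E_\theta e^{nW(\theta,m_n)}\le1+\sum_{i=0}^{N-1}e^{nc(i+1)^2\delta^2}\,\mathbb P_\theta(\|m_n-m_\theta\|_q>i\delta).$$
By (6), the exponential growth rate of the right side is at most $4ac\delta$. Since $N$ is arbitrary, (15) holds. Now (16), (17) and (18), with Jensen's inequality when $q=1$, give
$$c\Big(\int|\theta_1|^q\,d\gamma\Big)^{2/q}\le\frac{\sigma^2\min(r,k)}{2k(1-a^2)}.$$
As $\sigma\to0$, the factor multiplying $c$ is asymptotic to $\sigma^2$ for $q=2$, and to $2\sigma^2/\pi$ for $q=1$. Letting $\sigma\to0$ and then $a\to0$ yields
$$c_2(k)\le\frac{\min(r,k)}{2k},\qquad c_1(k)\le\frac\pi2\cdot\frac{\min(r,k)}{2k}.$$

Since $\|\cdot\|_1\le\|\cdot\|_2$, we have $c_1(k)\ge c_2(k)$. It remains to bound $c_2(k)$ from below. This is trivial for $r=0$. The construction uses only $s_n/n^r\to\infty$, so we may assume $1\le r\le k$.

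Fix a large integer $M$. Cut time into generations $j=0,1,\dots$. Generation $j$ has $M$ cycles, and each cycle has $k$ rounds of length $2^j$. In round $i$ of a cycle, watch the $r$ slabs with indices $i,\dots,i+r-1$ modulo $k$.

For each watched slab, add up the responses falling in it, rounded to the nearest multiple of $1/N_j$. At the end of the round, divide each sum by the length of the round, round it in the same way, and store it. Retain these numbers for the current cycle and the last $M^2$ completed cycles. With $N_j$ nondecreasing, the number of states at time $n$ is at most
$$(2N_jn+1)^r(2N_j+1)^{rk(M^2+1)}.$$
This is at most $s_n$ for large $n$ if $N_j\to\infty$ slowly enough.

Let $n'$ be the total length of the retained completed cycles. The current cycle has length at most $n/M+k$. The discarded cycles have total length at most $2^{1-M}(n+Mk)$. Thus
$$n'\ge(1-M^{-1}-2^{1-M})n-O(1).$$
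Each slab is watched at $rn'/k$ of these $n'$ times. Put $V=rn'/k^2$ and, summing over these times,
$$\hat\theta_i=\frac1V\sum_tY_t\,I_{[X_t\in A_i,\ A_i\text{ is watched at time }t]}.$$
Then $\mathbb E\hat\theta_i=\theta_i$, the value of $m$ on $A_i$. The stored numbers determine $\hat\theta_i$ up to an error that is uniformly $o(1)$, and we report this approximation on $A_i$. Hence
$$\|m_n-m\|_2=|\hat\theta-\theta|/\sqrt k+o(1).$$

For a unit vector $u\in\mathbb R^k$, the variable $V\langle u,\hat\theta\rangle$ is a sum of independent terms bounded by one. Their second moments add up to at most $V$. Bernstein's inequality gives
$$\mathbb P(\langle u,\hat\theta-\theta\rangle>x)\le\exp\Big(-\frac{Vx^2}{2+4x/3}\Big).$$
Choose a finite set of unit vectors such that $\max_u\langle u,y\rangle\ge(1-M^{-1})|y|$ for all $y\in\mathbb R^k$. A union bound over this set shows that, for every $P\in\mathcal C_k$,
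$$e_2(\varepsilon,P)\ge(1-M^{-1}-2^{1-M})(1-M^{-1})^2\,\frac rk\cdot\frac{\varepsilon^2}{2+4\varepsilon\sqrt k/3}.$$
Taking $M$ large and $\varepsilon_0$ small gives (6), with $q=2$, for any $c<r/(2k)$. ∎
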